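\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\I}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bDF}{\mathbf{DF}}
\newcommand{\btau}{\boldsymbol{\tau}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title[The complex-step Newton method at non-isolated roots]{The complex-step Newton method at non-isolated roots and its worst-case order}
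\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Jacobian-free complex-step Newton method is known to converge quadratically at a root where the Jacobian matrix is invertible. We determine how much of this survives when the roots of a real analytic system form a manifold of dimension $m$. We assume that $m$ is the nullity of the Jacobian, that the third derivative is nondegenerate on the complexified kernel, and that every iteration uses an exact correction of least norm. Then, for every fixed complex step $h>0$, the method is well-defined and converges from all nearby points with $Q$-order at least $1+3^{-m}$. Polynomial examples attain this order on an open set of initial guesses, for every $m\ge1$ and every $h$. Under the same assumptions, the worst-case $R$-order equals $\sqrt{8/3}$ for $m=1$, and lies between $1+3^{-m}$ and $1+5\cdot3^{-m}$ in general. At positive nondegenerate steady states of the discrete nonlinear Schr\"odinger equation on two or more sites the convergence remains quadratic, although the classical Newton step fails to exist at points arbitrarily close to them.
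\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the Jacobian-free complex-step Newton method for a real analytic system $\bF(\bx)=\bo$ of $n$ equations in $n$ unknowns. Given a fixed $h>0$, the method replaces the product $\bDF(\bx)\bu$ by its complex-step approximation \cite{LM,ST}
$$\bD_h\bF(\bx)\bu=\frac1h\Im\bF(\bx+\I h\bu),$$
which is a nonlinear function of $\bu$. We call a real solution $\bu$ of
\begin{equation}\label{eq:corr}
\bD_h\bF(\bx)\bu=\bF(\bx)
\end{equation}
a \emph{correction} at $\bx$. There may be several corrections, and we study the iteration
\begin{equation}\label{eq:iter}
\bx^{(k+1)}=\bx^{(k)}-\bu^{(k)},\qquad \text{$\bu^{(k)}$ a correction at $\bx^{(k)}$ of least Euclidean norm},
\end{equation}
with ties broken arbitrarily.

The complex step was used in a Newton--Krylov method in \cite{KSPC}. Mitsotakis \cite[Theorem 2.3]{M} proved that, when \eqref{eq:corr} is solved exactly, the method converges quadratically for every sufficiently small $h$ near a root $\bx^\ast$ at which $\bDF(\bx^\ast)$ is invertible. His correction comes from the implicit function theorem, and near such a root it is the one in \eqref{eq:iter}.

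One of the applications in \cite{M} lies outside that theorem. The steady states of the discrete nonlinear Schr\"odinger (DNLS) equation can be multiplied by any phase factor, so they form circles along which the Jacobian is singular. We ask how far the theorem can be extended to non-isolated roots. For the classical Newton method no extension to a full neighborhood is possible in general, since its linear system can be inconsistent arbitrarily close to the roots. Equation \eqref{eq:corr} differs from that system by a term which is cubic in $\bu$ to leading order, and its left-hand side is odd in $\bu$. When the cubic term is nondegenerate, these two facts guarantee a small correction. The order of convergence then depends on the dimension of the set of roots.

Several methods are known to converge quadratically to non-isolated solutions under a local error bound or an equivalent condition. They include the Levenberg--Marquardt method \cite{YF}, Newton's method with a truncated Jacobian \cite{Z} and, for minimization, cubic regularization \cite{YZS,RB}. Each of them alters Newton's equation on purpose. Keeping a higher-order term in the local model to compensate for a singular Jacobian is also the idea of tensor methods \cite{SF}. In \eqref{eq:corr} this role is played by the truncation error of the complex step. We know of no earlier convergence result or lower bound for the complex-step method at non-isolated roots. As in the theorem of \cite{M}, our corrections are exact, and we make no claim about which correction a Krylov solver finds.

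In Section \ref{sec:conv} we suppose that the roots form a manifold whose dimension $m$ is the nullity of the Jacobian, and that $m$ cubic forms determined by the third derivative have no nontrivial common complex zero. We prove that \eqref{eq:iter} then converges from a full neighborhood, for every $h>0$, with $Q$-order at least $1+3^{-m}$. The case $m=0$ is the quadratic convergence of \cite{M}. The proof combines Borsuk's theorem with a uniform estimate of \L ojasiewicz type. The use of characteristic polynomials for such estimates is known from the work of P\l oski \cite{P}.

Section \ref{sec:lower} contains the lower bounds. For every $m\ge1$ we give a polynomial system satisfying the hypotheses on which the $Q$-order is exactly $1+3^{-m}$ for an open set of initial guesses. For $m\ge3$, a second system has orbits on which every step has exponent less than $1+5\cdot3^{-m}$. Both constructions adapt the chain of equations $z_{j+1}=z_j^3$, a standard extremal example for the effective Nullstellensatz \cite{K}. In Section \ref{sec:dnls} we return to the DNLS equation and show that its structure restores quadratic convergence at positive nondegenerate steady states.

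\section{Convergence}\label{sec:conv}

\subsection{Non-isolated roots}

Let $\bF$ be real analytic near a root $\bx^\ast\in\R^n$, and fix $h>0$. Corrections are sought in a fixed closed ball about $\bo$, small enough that $\bF(\bx+\I h\bu)$ is defined for all $\bx$ near $\bx^\ast$. By compactness, a correction of least norm exists as soon as any correction does. The radius of the ball will play no role.

The letters $c$ and $C$ denote positive constants that may depend on $\bF$ and $h$, and $a\asymp b$ means $cb\le a\le Cb$. For positive errors $e_k\to0$, the $Q$-order is $\liminf\log e_{k+1}/\log e_k$ and the $R$-order is $\liminf|\log e_k|^{1/k}$; compare \cite[Chapter 9]{OR}.

Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $\bF$ vanishes on a smooth $m$-dimensional submanifold $\mathcal M$ through $\bx^\ast$, and $\bDF(\bx^\ast)$ has rank $n-m$.
\item[(H2)] If $\bt\in\mathbb C^n\setminus\{\bo\}$ and $\bDF(\bx^\ast)\bt=\bo$, then $\bD^3\bF(\bx^\ast)(\bt,\bt,\bt)\notin\bDF(\bx^\ast)\,\mathbb C^n$.
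\end{itemize}
Condition (H1) is called semiregularity in \cite{Z}. Condition (H2) says that the resultant of $m$ cubic forms in $m$ variables is not zero. It is void for $m=0$, and for $m=1$ it needs to be checked for one real vector only. Throughout the paper,
$$\mu=3^m,\qquad \rho=1+3^{-m},\qquad d(\bx)=\operatorname{dist}(\bx,\mathcal M).$$

Let $\bp\in\mathcal M$ be near $\bx^\ast$. The tangent space $T_\bp$ lies in the kernel of $\bDF(\bp)$, and the rank of this matrix is at least $n-m$. Hence the kernel equals $T_\bp$, and $\|\bDF(\bp)\bv\|\ge c\|\bv\|$ for $\bv\perp T_\bp$. We write $Q_\bp$ for the orthogonal projection onto the orthogonal complement of the range of $\bDF(\bp)$.

Every $\bx$ near $\bx^\ast$ can be written as
\begin{equation}\label{eq:split}
\bx=\bp+\bv,\qquad \bp\in\mathcal M,\quad \bv\perp T_\bp,\quad \|\bv\|=d(\bx).
\end{equation}
Since $\bF(\bx)=\bDF(\bp)\bv+O(\|\bv\|^2)$, we have the error bound $\|\bF(\bx)\|\asymp d(\bx)$. Taylor expansion of the holomorphic extension of $\bF$ gives
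\begin{equation}\label{eq:taylor}
\bD_h\bF(\bx)\bu=\bDF(\bx)\bu-\frac{h^2}{6}\bD^3\bF(\bx)(\bu,\bu,\bu)+O(\|\bu\|^5).
\end{equation}
Therefore every small correction $\bu$ at $\bx$ satisfies
\begin{equation}\label{eq:next}
\bF(\bx-\bu)=\tfrac12\bD^2\bF(\bx)(\bu,\bu)+O(\|\bu\|^3),\qquad d(\bx-\bu)\le C\|\bu\|^2.
\end{equation}
To obtain superlinear convergence, we need a correction that is much smaller than $\sqrt{d(\bx)}$.

\subsection{Existence of small corrections}

We use two classical results. By B\'ezout's theorem, $m$ real cubic forms in $m$ variables with no common zero in $\mathbb C^m\setminus\{\bo\}$ generate an ideal of codimension $3^m$ in $\R[z_1,\dots,z_m]$; see \cite[Chapter 3]{CLO}. Borsuk's theorem states that if $\Omega\subset\R^n$ is a bounded, open, symmetric set containing $\bo$, then a continuous odd map $\overline\Omega\to\R^n$ with no zero on $\partial\Omega$ has odd Brouwer degree at $\bo$; see \cite[Theorem 4.1]{D}.

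The first lemma provides a set on which Borsuk's theorem can be applied. Its constant is uniform in the matrix $L$, which may be singular.

\begin{lemma}\label{lem:box}
Let $m\ge1$ and $K>0$, and let $\bc_\ast:\R^m\to\R^m$ be a homogeneous cubic map with no zero in $\mathbb C^m\setminus\{\bo\}$. There is $\gamma>0$ with the following property. For every real homogeneous cubic map $\bc$ sufficiently close to $\bc_\ast$, every real matrix $L$ with $\|L\|\le K$ and every $r\in(0,1]$, there are $r_1,\dots,r_m\in[r/2,r]$ such that
$$\|L\bz+\bc(\bz)\|\ge\gamma r^\mu\qquad\text{on the boundary of }\ \prod_{j=1}^m(-r_j,r_j).$$
\end{lemma}

\begin{proof}
Put $\Psi(\bz)=L\bz+\bc(\bz)$. Choose monomials $b_1=1,b_2,\dots,b_\mu$ that form a basis modulo the ideal generated by the components of $\bc_\ast$, and let $\nu=1+\max_i\deg b_i$. The ideal is homogeneous. Hence, when $\bc=\bc_\ast$, every form $g$ of degree $k\le\nu$ can be written as
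$$g=\sum_{\deg b_i=k}a_ib_i+\sum_{l=1}^mq_lc_l,$$
where the $a_i$ are real numbers and the $q_l$ are forms of degree $k-3$, or zero if $k<3$. This says that finitely many linear maps $(a,q)\mapsto g$ are surjective. For $\bc$ near $\bc_\ast$ they remain surjective and have uniformly bounded right inverses.

Replacing $c_l$ by $\Psi_l$ changes the right-hand side by $\sum_lq_l(L\bz)_l$, which is a form of degree $k-2$. By induction on the degree, each of the polynomials $z_jb_i$ is a linear combination of $b_1,\dots,b_\mu$ plus a sum $\sum_lq_l\Psi_l$, with all degrees and coefficients bounded independently of $\bc$ and $L$. Thus there are uniformly bounded $\mu\times\mu$ matrices $M_j$ such that the vector $\bb=(b_1,\dots,b_\mu)^T$ satisfies
$$\|(z_jI-M_j)\bb(\bz)\|\le C\|\Psi(\bz)\|\qquad\text{for }\bz\in[-1,1]^m.$$
We multiply by the adjugate of $z_jI-M_j$ and take the first component. Since $b_1=1$, the characteristic polynomial $P_j$ of $M_j$ satisfies
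$$|P_j(z_j)|\le C\|\Psi(\bz)\|\qquad\text{for }\bz\in[-1,1]^m.$$
The polynomial $P_j$ is monic of degree $\mu$. By Chebyshev's extremal property there is $r_j\in[r/2,r]$ with $|P_j(r_j)|\ge2(r/8)^\mu$. This gives the required bound on the face $z_j=r_j$. The bound on the opposite face follows because $\Psi$ is odd.
\end{proof}

\begin{lemma}\label{lem:small}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] At every $\bx$ sufficiently near $\bx^\ast$ there is a correction with $\|\bu\|\le Cd(\bx)^{\rho/2}$.
\item[(ii)] For each $\kappa>0$ there are a neighborhood of $\bx^\ast$ and a constant $C_\kappa$ with the following property. If a point $\bx$ of this neighborhood satisfies, in the notation \eqref{eq:split},
\begin{equation}\label{eq:good}
\|Q_\bp\bD^2\bF(\bp)(\bv,\bt)\|\ge\kappa\|\bv\|\,\|\bt\|\qquad\text{for all }\bt\in T_\bp,
\end{equation}
then there is a correction at $\bx$ with $\|\bu\|\le C_\kappa d(\bx)$.
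\end{itemize}
\end{lemma}

\begin{proof}
Write $d=d(\bx)$, $A=\bDF(\bp)$ and $Q=Q_\bp$. If $d=0$ we take $\bu=\bo$, so let $d>0$. We identify $T_\bp$ and the range of $Q$ with $\R^m$ by orthonormal bases that depend continuously on $\bp$. We seek the correction in the form
$$\bu=\sqrt d\,\bz+\bv+d\,\by,\qquad \bz\in[-1,1]^m\subset T_\bp,\quad \by\perp T_\bp,\quad\|\by\|\le1.$$
Using \eqref{eq:taylor} and expanding about $\bp$, we find that $\Phi=\bD_h\bF(\bx)\bu-\bF(\bx)$ satisfies
$$\Phi=d\,A\by+d^{3/2}\Big[\bD^2\bF(\bp)(\bv/d,\bz)-\frac{h^2}{6}\bD^3\bF(\bp)(\bz,\bz,\bz)\Big]+O(d^2).$$
Put $L\bz=Q\bD^2\bF(\bp)(\bv/d,\bz)$ and $\bc(\bz)=-\frac{h^2}6Q\bD^3\bF(\bp)(\bz,\bz,\bz)$. Then, for some $C_1>0$,
\begin{equation}\label{eq:scaled}
\|d^{-3/2}Q\Phi-L\bz-\bc(\bz)\|\le C_1\sqrt d,\qquad \|d^{-1}(I-Q)\Phi-A\by\|\le C_1\sqrt d.
\end{equation}

The matrices $L$ are uniformly bounded. As $\bx\to\bx^\ast$, the map $\bc$ tends to a cubic map which, by (H2), has no nontrivial complex zero. We apply Lemma \ref{lem:box} with $r$ defined by $\gamma r^\mu=2C_1\sqrt d$. Let $\Omega$ be the product of the resulting box and the ball $\|\by\|<1$. If $m=0$, the variable $\bz$ is absent and $\Omega$ is this ball.

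At each point of $\partial\Omega$, either $\|L\bz+\bc(\bz)\|\ge2C_1\sqrt d$, or $\|\by\|=1$ and $\|A\by\|\ge c>C_1\sqrt d$. By \eqref{eq:scaled}, the linear homotopy between the maps
$$(\bz,\by)\mapsto\big(d^{-3/2}Q\Phi,\ d^{-1}(I-Q)\Phi\big)\qquad\text{and}\qquad(\bz,\by)\mapsto\big(L\bz+\bc(\bz),\ A\by\big)$$
has no zero on $\partial\Omega$. The second map is odd, so both have odd degree, and $\Phi$ vanishes somewhere in $\Omega$. The corresponding correction satisfies
$$\|\bu\|\le\sqrt{md}\;r+2d\le Cd^{\frac12+\frac1{2\mu}}=Cd^{\rho/2}.$$

Under \eqref{eq:good} we have $\|L\bz\|\ge\kappa\|\bz\|$, and we replace the box by the ball $\|\bz\|<3C_1\sqrt d/\kappa$. On its boundary, $\|L\bz+\bc(\bz)\|\ge3C_1\sqrt d-O(d^{3/2})\ge2C_1\sqrt d$ for small $d$. The same argument gives (ii).
\end{proof}

\subsection{Convergence for manifolds of roots}

\begin{theorem}\label{thm:main}
Let $\bF$ be real analytic and satisfy {\rm(H1)} and {\rm(H2)} at $\bx^\ast$, and let $h>0$. There are a neighborhood $D$ of $\bx^\ast$ and a constant $C$ such that, for every $\bx^{(0)}\in D$, the iteration \eqref{eq:iter} is well-defined and converges to a root $\bx^\infty\in\mathcal M$. The distances $d_k=d(\bx^{(k)})$ and the errors $e_k=\|\bx^{(k)}-\bx^\infty\|$ satisfy
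$$d_{k+1}\le Cd_k^{\,1+3^{-m}},\qquad e_{k+1}\le Ce_k^{\,1+3^{-m}}\qquad\text{for all }k\ge0.$$
\end{theorem}

\begin{proof}
Take a ball of radius $\delta$ about $\bx^\ast$ in which Lemma \ref{lem:small}(i) and \eqref{eq:next} apply. As long as the iterates stay in this ball,
$$\|\bu^{(k)}\|\le Cd_k^{\rho/2},\qquad d_{k+1}\le C\|\bu^{(k)}\|^2.$$
Hence $d_{k+1}\le Cd_k^\rho$ and $\|\bu^{(k+1)}\|\le C_2\|\bu^{(k)}\|^\rho$. Choose $D$ so small that $C_2\|\bu^{(0)}\|^{\rho-1}\le1/3$ and $\|\bx^{(0)}-\bx^\ast\|+2\|\bu^{(0)}\|<\delta$. By induction, the iterates stay in the ball and $\|\bu^{(k+1)}\|\le\|\bu^{(k)}\|/3$. They converge, and the limit lies in $\mathcal M$ because $d_k\to0$. Summing a geometric series gives
\begin{equation}\label{eq:eu}
\tfrac12\|\bu^{(k)}\|\le e_k\le\tfrac32\|\bu^{(k)}\|,
\end{equation}
and the estimate for $e_{k+1}$ follows.
\end{proof}

The proof shows that, by shrinking $D$, we can keep all iterates in any prescribed neighborhood of $\bx^\ast$. We do so below without further mention. On a curve of roots, at least one of any two consecutive steps is quadratic.

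\begin{theorem}\label{thm:curve}
If $m=1$ in Theorem \ref{thm:main}, then $D$ can be chosen so that $e_{k+2}\le Ce_k^{8/3}$ for all $k\ge0$. In particular, the $R$-order is at least $\sqrt{8/3}$.
\end{theorem}

\begin{proof}
Let $A=\bDF(\bx^\ast)$ and $Q=Q_{\bx^\ast}$. Let $\bt$ be a unit tangent vector of $\mathcal M$ at $\bx^\ast$, and let $\bg\perp\bt$ be the curvature vector. Differentiating $\bF=\bo$ two and three times with respect to arc length gives
$$\bD^2\bF(\bx^\ast)(\bt,\bt)=-A\bg,\qquad Q\bD^3\bF(\bx^\ast)(\bt,\bt,\bt)=-3Q\bD^2\bF(\bx^\ast)(\bg,\bt).$$
By (H2) the last vector is not zero. Thus $\bg\ne\bo$, and $\kappa=\|Q\bD^2\bF(\bx^\ast)(\bg,\bt)\|/(2\|\bg\|)$ is positive.

Suppose that $\bu=\bu^{(j)}$ satisfies $\|\bu\|>Kd_j$. In the next two formulas, $o(1)$ denotes quantities that are uniformly small when $K$ is large and $D$ is small. By \eqref{eq:corr} and \eqref{eq:taylor},
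$$A\bu/\|\bu\|=o(1),\qquad\text{and so}\qquad\bu/\|\bu\|=\pm\bt+o(1).$$
Write $\bx^{(j+1)}=\bp+\bv$ as in \eqref{eq:split}. By \eqref{eq:next}, the vector $\bv/\|\bu\|^2$ is bounded, and
$$A\bv/\|\bu\|^2=\bF(\bx^{(j+1)})/\|\bu\|^2+o(1)=-\tfrac12A\bg+o(1),\qquad\langle\bv,\bt\rangle/\|\bu\|^2=o(1).$$
Since $A$ is injective on $\bt^\perp$, the vector $\bv/\|\bu\|^2$ is close to $-\bg/2$. We can therefore fix $K$ and $D$ so that \eqref{eq:good} holds at $\bx^{(j+1)}$. Then $\|\bu^{(j+1)}\|\le Cd_{j+1}$.

It follows that $\|\bu^{(j)}\|\le Cd_j\le C\|\bu^{(j-1)}\|^2$ for at least one $j\in\{k+1,k+2\}$. For the other index we have $\|\bu^{(j)}\|\le C\|\bu^{(j-1)}\|^{4/3}$. The result follows from \eqref{eq:eu}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The systems in this section do not depend on $h$. A prime denotes the value of a quantity at the next iterate $\bx-\bu$.

\subsection{Optimality of the exponent}

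Let $m\ge1$, write $\bx=(\bs,\by,q)\in\R^m\times\R^m\times\R$, and put $w_j=y_j-s_j^2$. Consider the polynomial map with the $2m+1$ components
\begin{equation}\label{eq:ex1}
w_j\quad(1\le j\le m),\qquad q+w_1^2,\qquad s_jw_j-(q+w_1^2)s_{j+1}\quad(1\le j<m),\qquad s_mw_m-q^2.
\end{equation}

\begin{theorem}\label{thm:Q}
The map \eqref{eq:ex1} satisfies {\rm(H1)} and {\rm(H2)} at $\bx^\ast=\bo$. For every $h>0$ there is an open set of initial guesses, with $\bo$ in its closure, on which the iteration \eqref{eq:iter} converges, never reaches a root, and satisfies
$$d_{2k+1}\asymp d_{2k}^{\,\rho},\qquad d_{2k+2}\asymp d_{2k+1}^2,\qquad e_{2k+1}\asymp e_{2k}^2,\qquad e_{2k+2}\asymp e_{2k+1}^{\,\rho}$$
for all $k\ge0$. On this set the $Q$-order is exactly $\rho=1+3^{-m}$ and the $R$-order is exactly $\sqrt{2\rho}$.
\end{theorem}

\begin{proof}
The roots form the manifold $w_1=\dots=w_m=q=0$, and $d(\bx)\asymp|q|+\max_j|w_j|$ near the origin. The kernel of $\bDF(\bo)$ is the $\bs$-space, and its range is spanned by the first $m+1$ coordinate vectors. On the kernel, the cubic parts of the last $m$ components are $-s_1^3,\dots,-s_m^3$. This proves (H1) and (H2).

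Write $\bu=(\btau,\boldsymbol\eta,\xi)$, and put
$$R_j=w_j+h^2\tau_j^2,\qquad G=q+R_1^2-h^2w_1^2.$$
The value of $w_j$ at $\bx+\I h\bu$ is $R_j+\I h(\eta_j-2s_j\tau_j)$. The first $m$ equations of \eqref{eq:corr} say that this value is $R_j+\I hw_j$. The value of $q+w_1^2$ is then $G+\I h(\xi+2R_1w_1)$. Hence the first $m+1$ equations determine $\bu$ from $\btau$, and give
\begin{equation}\label{eq:update}
\eta_j=w_j+2s_j\tau_j,\qquad \xi=q-q',\qquad w_j'=-\tau_j^2,\qquad q'=w_1^2+2h^2w_1\tau_1^2.
\end{equation}
In the last $m$ equations the variable $\bs$ cancels, and they become
\begin{equation}\label{eq:chain}
\tau_jR_j=G\tau_{j+1}\quad(1\le j<m),\qquad \tau_mR_m=q^2-2qq'.
\end{equation}

Let $S$ be the open set defined by $q>0$ and $\max_j|w_j|<q^2$. We take $\bx^{(0)}\in S$ close to the origin, so that Theorem \ref{thm:main} applies. We follow two iterations from an iterate in $S$, at which we write $q=\varepsilon$.

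\emph{First iteration.} Here $d(\bx)\asymp\varepsilon$, and Lemma \ref{lem:small} gives $\|\bu\|\le C\varepsilon^{\rho/2}$. For small $\varepsilon$ it follows that
$$|q'|\le\varepsilon^3,\qquad G=\varepsilon(1+o(1)),\qquad w_j\tau_j=o(\varepsilon^2).$$
The last equation of \eqref{eq:chain} gives $h^2\tau_m^3=\varepsilon^2(1+o(1))$. If $\tau_{j+1}\ge c\varepsilon^{2/3}$, the $j$-th equation gives $h^2\tau_j^3=\varepsilon\tau_{j+1}(1+o(1))$. By descending induction,
$$\tau_j\asymp\varepsilon^{(1+3^{j-m-1})/2},\qquad j=m,m-1,\dots,1.$$
In particular $\|\bu\|\asymp\varepsilon^{\rho/2}$. By \eqref{eq:update}, the coordinates of the next iterate satisfy
\begin{equation}\label{eq:mid}
|w_1|\asymp\varepsilon^\rho,\qquad c\varepsilon^{4/3}\le|w_j|\le C\varepsilon^\rho\quad(1\le j\le m),\qquad|q|\le\varepsilon^3,
\end{equation}
and its distance from $\mathcal M$ is $\asymp\varepsilon^\rho$.

\emph{Second iteration.} Now let $\bx$ satisfy \eqref{eq:mid}. For $\btau$ in the cube $\|\btau\|_\infty\le\varepsilon$ we have
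$$|R_j|\ge c\varepsilon^{4/3},\qquad G=O(\varepsilon^2),\qquad q'=w_1^2(1+o(1)),\qquad q^2-2qq'=O(\varepsilon^5).$$
After division by the $R_j$, the system \eqref{eq:chain} takes the form $\btau=\Theta(\btau)$, where $\Theta$ is continuous on the cube and
$$\|\Theta(\btau)\|_\infty\le C\big(\varepsilon^{2/3}\|\btau\|_\infty+\varepsilon^{11/3}\big).$$
By Brouwer's theorem there is a solution in the cube, and by the same inequality every solution in the cube is $O(\varepsilon^{11/3})$. By \eqref{eq:update}, the corresponding corrections have norm $\asymp\varepsilon^\rho$, which is less than $\varepsilon$. A correction of least norm is therefore one of them. It gives
$$q'\asymp\varepsilon^{2\rho},\qquad w_j'=O(\varepsilon^{22/3}).$$
Since $4\rho\le16/3<22/3$, the new iterate lies in $S$, and the argument can be repeated.

Over one cycle the successive distances are comparable to $\varepsilon$, $\varepsilon^\rho$, $\varepsilon^{2\rho}$, and the norms of the successive corrections are comparable to $\varepsilon^{\rho/2}$, $\varepsilon^\rho$, $\varepsilon^{\rho^2}$. Together with \eqref{eq:eu}, this proves the theorem.
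\end{proof}

For $m=1$ we have $\sqrt{2\rho}=\sqrt{8/3}$, so Theorem \ref{thm:curve} is also optimal. The example is then the map $(w,\,q+w^2,\,sw-q^2)$ in three unknowns, with $w=y-s^2$.

\subsection{Orbits on which every step is slow}

In Theorem \ref{thm:Q} slow steps alternate with quadratic ones. This leaves open whether the $R$-order stays away from $1$ as $m$ grows. The next result shows that it does not.

\begin{theorem}\label{thm:R}
Let $m\ge3$. The equation
\begin{equation}\label{eq:sigma}
(\sigma-1)\big[1+2(1+2/\sigma)^{m-2}\big]=1
\end{equation}
has a root $\sigma\in(1,1+5\cdot3^{-m})$. There is a quartic map on $\R^{2m+2}$, satisfying {\rm(H1)} and {\rm(H2)} at $\bo$ with this $m$, which has the following property. For every $h>0$, there are initial guesses arbitrarily close to $\bo$ for which the iteration \eqref{eq:iter} converges, never reaches a root, and satisfies $e_{k+1}\asymp e_k^\sigma$ for all $k\ge0$.
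\end{theorem}

\begin{proof}
The left-hand side of \eqref{eq:sigma} vanishes at $\sigma=1$. Put $i=m-2$. At $\sigma=1+5\cdot3^{-m}$, Bernoulli's inequality gives
$$(1+2/\sigma)^i\ge\big(3-2(\sigma-1)\big)^i\ge3^i-10i/27.$$
The left-hand side is then at least $\frac{10}9-\frac59\,3^{-i}\big(\frac{20i}{27}-1\big)>1$, so the root exists.

\emph{The system.} Let $\ell=m-1$. The unknowns are $s_0,\dots,s_\ell$, $y_0,\dots,y_\ell$ and $\tilde y_0,\tilde y_1$. Put $w_j=y_j-s_j^2$ for $0\le j\le\ell$, and $\tilde w_j=\tilde y_j-s_js_2$ for $j=0,1$. The first $m+2$ components of $\bF$ are the $w_j$ and $\tilde w_j$. The other $m$ components are
\begin{align*}
G_0&=s_0w_0+s_2w_1-s_1\tilde w_1,& G_j&=s_jw_j-s_{j+1}(w_0+w_1)\quad(2\le j<\ell),\\
G_1&=s_1w_1+s_2w_0-s_0\tilde w_0,& G_\ell&=s_\ell w_\ell+w_0^2+w_1^2.
\end{align*}
The roots form the manifold on which all $w_j$ and $\tilde w_j$ vanish, and the kernel of $\bDF(\bo)$ is the $\bs$-space. On the kernel, the cubic parts of $G_0$, $G_1$, $G_j$ and $G_\ell$ are
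$$-s_0^3,\qquad-s_1^3,\qquad-s_j^3+s_{j+1}(s_0^2+s_1^2),\qquad-s_\ell^3.$$
Their only common complex zero is the origin, so (H1) and (H2) hold.

Let $\btau$ be the $\bs$-part of a correction. As in \eqref{eq:update}, the other entries of the correction are $w_j+2s_j\tau_j$ and $\tilde w_j+s_j\tau_2+s_2\tau_j$, and we have $w_j'=-\tau_j^2$ and $\tilde w_j'=-\tau_j\tau_2$. Terms of the form $s_lw_j$, $s_j\tilde w_j$ and $w_j^2$ contribute, respectively,
$$\tau_l(w_j+h^2\tau_j^2),\qquad\tau_j(\tilde w_j+h^2\tau_j\tau_2),\qquad w_j^2+2h^2w_j\tau_j^2$$
to $\bD_h\bF(\bx)\bu-\bF(\bx)$.

The system and the norm are invariant under the exchange of the indices $0$ and $1$. For a vector $\ba=(a_1,\dots,a_\ell)$ with positive entries, we say that $\bx$ is in \emph{state} $\ba$ if, possibly after this exchange,
$$w_0=-a_1^2,\qquad\tilde w_0=-a_1a_2,\qquad w_1=\tilde w_1=0,\qquad w_j=-a_j^2\quad(2\le j\le\ell).$$
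At such a point the equation for $G_0$ is
\begin{equation}\label{eq:tau0}
\tau_0(h^2\tau_0^2-a_1^2)=0.
\end{equation}
For $\btau=(0,t_1,\dots,t_\ell)$, the remaining equations are
\begin{equation}\label{eq:rec}
\begin{aligned}
h^2t_1^3&=a_1^2t_2,\\
t_j(a_j^2-h^2t_j^2)&=t_{j+1}(a_1^2-h^2t_1^2)\qquad(2\le j<\ell),\\
t_\ell(a_\ell^2-h^2t_\ell^2)&=a_1^4.
\end{aligned}
\end{equation}
A solution $\bt$ with positive entries leads to a point in state $\bt$.

\emph{An approximate orbit.} Put $\alpha_1=1$ and $\beta_1=h^{2\cdot3^{\ell-1}}$, and for $2\le j\le\ell$ put
$$\alpha_j=1+2(1-1/\sigma)(1+2/\sigma)^{j-2},\qquad\beta_j=\beta_1h^{2\cdot3^{j-2}}.$$
For $2\le j<\ell$ these numbers satisfy
\begin{align*}
3\sigma&=2+\sigma\alpha_2,&(\sigma+2)\alpha_j&=\sigma\alpha_{j+1}+2,&(\sigma+2)\alpha_\ell&=4,\\
h^2\beta_1^3&=\beta_1^2\beta_2,&\beta_j^3&=\beta_{j+1}\beta_1^2,&\beta_\ell^3&=\beta_1^4,
\end{align*}
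where the identity $(\sigma+2)\alpha_\ell=4$ is equivalent to \eqref{eq:sigma}. Define $\bar a_j^{(k)}=\beta_j\exp(-\alpha_j\sigma^k)$. Then $\ba=\bar\ba^{(k)}$ and $\bt=\bar\ba^{(k+1)}$ solve the system obtained from \eqref{eq:rec} by deleting the subtracted term in each parenthesis.

\emph{An exact orbit.} The system \eqref{eq:rec} can be solved explicitly for $\ba$:
$$a_1^2=\frac{h^2t_1^3}{t_2},\qquad a_j^2=h^2t_j^2+\frac{t_{j+1}}{t_j}(a_1^2-h^2t_1^2),\qquad a_\ell^2=h^2t_\ell^2+\frac{a_1^4}{t_\ell}.$$
Let $t_j=\bar a_j^{(k+1)}\exp\theta_j$, where $\|\theta\|_\infty\le1$ and $k$ is large. Since $\alpha_j\ge1$, the deleted terms have relative size $O(\delta_k)$, where $\delta_k=\exp(-2(\sigma-1)\sigma^k)$. The formulas therefore define positive numbers $a_j=\bar a_j^{(k)}\exp\hat\theta_j$, with
$$\hat\theta_1=\tfrac12(3\theta_1-\theta_2),\qquad\hat\theta_j=\hat\theta_1+\tfrac12(\theta_{j+1}-\theta_j)+O(\delta_k),\qquad\hat\theta_\ell=2\hat\theta_1-\tfrac12\theta_\ell+O(\delta_k).$$
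Thus $\|\hat\theta\|_\infty\le5\|\theta\|_\infty+C_3\delta_k$. The numbers $\delta_k$ decay doubly exponentially, so we can take $k_0$ large with $C_3\sum_{k\ge k_0}5^k\delta_k\le1$.

For $K>k_0$, start from $\bar\ba^{(K)}$ and solve backwards. By induction, the logarithmic deviation at an index $k\in[k_0,K]$ is at most $C_3\sum_{l\ge k}5^{l-k}\delta_l\le1$. Letting $K\to\infty$ along a diagonal subsequence, we obtain vectors $\ba^{(k)}$, $k\ge k_0$, such that $(\ba,\bt)=(\ba^{(k)},\ba^{(k+1)})$ solves \eqref{eq:rec} and
\begin{equation}\label{eq:size}
a_j^{(k)}\asymp\exp(-\alpha_j\sigma^k).
\end{equation}

\emph{The corrections have least norm.} Let $\bx$ be in state $\ba=\ba^{(k)}$, with $\|\bs\|\le1$ and $k$ large, and put $\bt=\ba^{(k+1)}$. By \eqref{eq:size} and $\sigma<2$, the correction determined by $(0,\bt)$ has norm $\asymp t_1$. A correction of least norm thus has $\|\btau\|\le C_4t_1=o(a_1)$, where we may assume $C_4\ge2$. Equation \eqref{eq:tau0} forces $\tau_0=0$, so $(\tau_1,\dots,\tau_\ell)$ solves \eqref{eq:rec}.

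Put $\zeta_j=\tau_j/t_j$ and $\epsilon_j=h^2t_j^2/a_j^2=O(\delta_k)$. Dividing the equations for $\btau$ by those for $\bt$ gives
$$\zeta_2=\zeta_1^3,\qquad\zeta_{j+1}=\zeta_j\,\frac{(1-\epsilon_j\zeta_j^2)(1-\epsilon_1)}{(1-\epsilon_j)(1-\epsilon_1\zeta_1^2)},\qquad\zeta_\ell\,\frac{1-\epsilon_\ell\zeta_\ell^2}{1-\epsilon_\ell}=1.$$
Successive substitution leaves one equation $f_k(\zeta_1)=1$, where $f_k(\zeta)\to\zeta^3$ in $C^1[-C_4,C_4]$ as $k\to\infty$. For large $k$, all solutions in this interval lie near $1$, where $f_k$ is strictly increasing. Since $f_k(1)=1$, we conclude that $\btau=(0,\bt)$.

Finally, start at a point with $\bs=\bo$ in state $\ba^{(k_1)}$, where $k_1$ is arbitrarily large. By \eqref{eq:size} this point is arbitrarily close to the origin, and $\|\bs\|$ remains below $1$. The $k$-th iterate is in state $\ba^{(k_1+k)}$, and \eqref{eq:eu} gives $e_k\asymp\exp(-\sigma^{k_1+k+1})$.
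\end{proof}

For $m=1$ and $m=2$, the value $\sqrt{2\rho}$ in Theorem \ref{thm:Q} is already less than $1+5\cdot3^{-m}$. Hence, for every $m\ge1$, the worst-case $R$-order under (H1) and (H2) lies between $1+3^{-m}$ and $1+5\cdot3^{-m}$. Asymptotically, doubling the number of correct digits takes $3^m$ iterations in the worst case, up to an absolute constant factor.

\subsection{The role of the assumptions}

Condition (H2) cannot be dropped, even when corrections exist at every point. Let $w=y-s^2$ and $\bF(s,y)=(w,(1+s)w^2)$. This map satisfies (H1) at the origin with $m=1$. As before $w'=-\tau^2$, and the second equation of \eqref{eq:corr} is
$$(1+s)\,w\,(w+2h^2\tau^2)+\tau\big[(w+h^2\tau^2)^2-h^2w^2\big]=0.$$
It has degree five in $\tau$, so it always has a real solution. Fix $0<\theta<1/(2h^2)$. If $w\ne0$ and $\tau^2\le\theta|w|$, then near the origin the first term is at least $cw^2$, while the second is $O(|w|^{5/2})$. Every correction therefore gives $|w'|\ge\theta|w|$. Convergence near the origin is at best linear, and for $h<1/\sqrt2$ the roots there repel the iterates.

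The correction cannot be chosen arbitrarily either, even among small ones. The map $\bF(\bx)=(x_1^2+x_2^2-1)\bx$ on $\R^2$ satisfies (H1) and (H2) on the unit circle. When $w=\|\bx\|^2-1$ is small and positive, there is a vector $\bu$ with $2\langle\bx,\bu\rangle=w$ and $h^2\|\bu\|^2=w$. Then $\bF(\bx+\I h\bu)=\I hw(\bx+\I h\bu)$, so $\bu$ is a correction. It gives $w'=w/h^2$, which is larger than $w$ whenever $h<1$.

\section{Application to the DNLS equation}\label{sec:dnls}

The steady states computed in \cite[Section 3]{M} solve
\begin{equation}\label{eq:dnls}
(\Delta\psi)_j-\omega\psi_j+|\psi_j|^2\psi_j=0,\qquad j=1,\dots,N,
\end{equation}
where $(\Delta\psi)_j=\psi_{j+1}-2\psi_j+\psi_{j-1}$ with periodic boundary conditions. Writing $\psi=X+\I Y$ turns \eqref{eq:dnls} into a real cubic system $\bF(\bx)=\bo$ for $\bx=(X,Y)\in\R^{2N}$. Its Jacobian is symmetric. With $J(X,Y)=(-Y,X)$, the invariance under changes of phase gives
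\begin{equation}\label{eq:phase}
\bDF(\bx)J\bx=J\bF(\bx),\qquad\langle J\bx,\bF(\bx)\rangle=0.
\end{equation}

Let $\phi$ be a solution with positive entries, and put $\bx^\ast=(\phi,0)$. Then $A=\bDF(\bx^\ast)$ is block diagonal, with blocks
$$L_+=\Delta-\omega I+3\operatorname{diag}(\phi_j^2),\qquad L_-=\Delta-\omega I+\operatorname{diag}(\phi_j^2).$$
Since $L_-\phi=0$, the matrix $A$ is always singular. We call $\phi$ \emph{nondegenerate} if $L_+$ is invertible, that is, if $\phi$ is a nonsingular root of \eqref{eq:dnls} restricted to real vectors.

The initial guess in \cite{M} has $X=Y$. That subspace is invariant under $\bF$, and restriction to it removes the freedom of phase. The next theorem requires no such restriction.

\begin{theorem}\label{thm:dnls}
Let $N\ge2$, let $\phi$ be a positive nondegenerate solution of \eqref{eq:dnls}, and let $\mathcal M$ be the circle $\{(\phi\cos\theta,\phi\sin\theta):\theta\in\R\}$.
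\begin{itemize}
\item[(i)] For every $h>0$, the iteration \eqref{eq:iter} is well-defined and converges from every point sufficiently near $\mathcal M$, and $e_{k+1}\le Ce_k^2$ for all $k\ge0$.
\item[(ii)] Every neighborhood of $\bx^\ast$ contains a point at which the Newton equation $\bDF(\bx)\bu=\bF(\bx)$ has no solution.
\end{itemize}
\end{theorem}

\begin{proof}
By symmetry it suffices to work near $\bx^\ast$. The matrix $L_-$ is irreducible, has nonnegative off-diagonal entries and has the positive null vector $\phi$. By the Perron--Frobenius theorem its kernel is one-dimensional. Thus (H1) holds with $m=1$, and $J\bx^\ast$ spans both the kernel of $A$ and the orthogonal complement of its range. Condition (H2) holds because
$$\langle J\bx^\ast,\bD^3\bF(\bx^\ast)(J\bx^\ast,J\bx^\ast,J\bx^\ast)\rangle=6\sum_j\phi_j^4>0.$$
We differentiate the first identity of \eqref{eq:phase} at $\bp\in\mathcal M$ in a direction $\bv$ and take the inner product with $J\bp$. This gives
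\begin{equation}\label{eq:ident}
\langle J\bp,\bD^2\bF(\bp)(\bv,J\bp)\rangle=\langle\bp,\bDF(\bp)\bv\rangle.
\end{equation}

(i) Convergence follows from Theorem \ref{thm:main}. For every $\bu=(\ba,\bb)$,
$$\tfrac12\langle\bx^\ast,\bD^2\bF(\bx^\ast)(\bu,\bu)\rangle=\sum_j\phi_j^2(3a_j^2+b_j^2)\ge c\|\bu\|^2.$$
Write $\bx^{(k+1)}=\bp+\bv$ as in \eqref{eq:split}. By continuity and \eqref{eq:next},
$$\langle\bp,\bDF(\bp)\bv\rangle=\langle\bp,\bF(\bx^{(k+1)})\rangle+O(\|\bv\|^2)\ge c\|\bu^{(k)}\|^2\ge c'\|\bv\|$$
for some $c'>0$. By \eqref{eq:ident}, condition \eqref{eq:good} holds at $\bx^{(k+1)}$ with a fixed $\kappa$. Lemma \ref{lem:small}(ii) gives $\|\bu^{(k+1)}\|\le Cd_{k+1}\le C\|\bu^{(k)}\|^2$, and we conclude by \eqref{eq:eu}.

(ii) Let $\lambda(\bx)$ be the simple eigenvalue of $\bDF(\bx)$ near zero. By \eqref{eq:ident} and $(L_+\phi)_j=2\phi_j^3$, its derivative at $\bx^\ast$ in the direction $(\ba,\bb)$ is $2\sum_j\phi_j^3a_j/\|\phi\|^2$. Since $N\ge2$, we can choose $\ba\ne\bo$ with $\sum_j\phi_j^3a_j=0$. Put $b_j=\phi_j^2a_j$ and
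$$\bx=\bx^\ast+\bv,\qquad\bv=\varepsilon(\ba,\bb)+\delta(\phi,0).$$
By the implicit function theorem, for small $\varepsilon>0$ there is $\delta=O(\varepsilon^2)$ with $\lambda(\bx)=0$.

The kernel of $\bDF(\bx)$ is then a line close to the span of $J\bx^\ast$, so it contains a vector $J\bx+\bz$ with $\bz\perp J\bx^\ast$. By \eqref{eq:phase}, $\bDF(\bx)\bz=-J\bF(\bx)$. Hence $\bz=O(\varepsilon)$ and $A\bz=-JA\bv+O(\varepsilon^2)$. Using \eqref{eq:phase} again, we obtain
$$\langle J\bx+\bz,\bF(\bx)\rangle=\langle A\bz,\bv\rangle+O(\varepsilon^3)=-\varepsilon^2\langle(L_+-L_-)\ba,\bb\rangle+O(\varepsilon^3)=-2\varepsilon^2\sum_j\phi_j^4a_j^2+O(\varepsilon^3).$$
This is not zero for small $\varepsilon$. Thus $\bF(\bx)$ is not orthogonal to the kernel of the symmetric matrix $\bDF(\bx)$, and so it is not in its range.
\end{proof}

\section{Conclusions}

Under (H1) and (H2), and with exact corrections of least norm, the local convergence of the Jacobian-free complex-step Newton method extends from nonsingular roots to manifolds of roots, for every $h>0$. The worst-case $Q$-order is exactly $1+3^{-m}$, and no choice of a fixed $h$ improves it. A finite complex step can therefore succeed where the exact Jacobian fails, as it does near positive nondegenerate DNLS steady states. It does not in general match the quadratic order of methods designed for non-isolated roots.

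We have not determined the exact worst-case $R$-order for $m\ge2$, where our bounds on its distance from $1$ differ by a factor of at most five. We also do not know whether, for $m\ge2$, it is enough to require (H2) for real vectors.

\end{document}
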